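# The terminal laws of martingales above a floor

Claude

*Autonomous unpublished manuscript*

## With an application to portfolio insurance

**Abstract**

El Karoui and Meziou found the greatest terminal law, for the concave order, of a martingale with given initial value that dominates a floor. We determine all the terminal laws of uniformly integrable martingales above a càdlàg floor of class (D). The filtration is fixed. We assume that it is left-continuous at the deterministic horizon and that atomless randomness remains after each earlier date, as in a Brownian filtration. An integrable law is then attainable if and only if its mean, after any rounding up, is at least the price of an associated American option. For a supermartingale floor that tends to zero, the cheapest dominating martingales attain exactly the nonnegative laws below the El Karoui–Meziou law in the concave order. For the geometric Brownian motion with finite horizon, first and second order dominance together are insufficient. We give applications to insured funds in complete markets.

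**Key words:** Concave order, American guarantee, Max-Plus martingale, Strassen's theorem, Purification, Quantile hedging.

## 1 Introduction

The manager of an insured fund must keep its value above a floor at all dates. In a suitable numéraire, the fund is a martingale that dominates an obstacle. El Karoui and Meziou [EKM06, EKM08] showed that one such martingale is preferred by every risk-averse investor. They built it from a running supremum representation related to that of Bank and El Karoui [BEK04]. Their method continues to be used for concave problems with pathwise constraints [CHH25].

This result identifies the greatest element of a set of probability laws. We ask what the set is. The answer matters to an investor who specifies a distribution rather than a utility function, or whose criterion is not concave. Without intermediate constraints, such problems are well studied [Dyb88, FL99, BMRV15, BCY23].

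The closest work with a floor is that of Carraro, El Karoui and Obłój [CEKO12], who construct Azéma–Yor martingales with prescribed terminal law. Suppose the floor is a concave increasing function of a continuous nonnegative local martingale tending to zero. The existence part of our Theorem 2.1 can then be read off their construction. For general floors, we know of no description of the attainable laws, nor a proof that they form a convex set.

There are two difficulties. First, the terminal floor constrains each outcome, whereas the earlier floor constrains conditional means. These constraints interact, and we describe the interaction by testing laws against rounding functions. Second, the filtration cannot be enlarged. Adding noise at maturity, as in Strassen's theorem [Str65], is therefore not allowed. Noise drawn from the given filtration is revealed before maturity and may push the fund through the floor. Classical purification [DWW51] handles finitely many actions and constraints, and fails in general beyond that setting [LS06].

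Section 2 states the answer for floors that vanish at the horizon, then proves the general criterion and shows that it is sharp. Section 3 applies it to the joint law of a fund and a benchmark, and to non-concave objectives.

## 2 Martingale attainability problem

### 2.1 Framework

The horizon $\zeta\in(0,\infty]$ is deterministic. The space $(\Omega,\mathcal F,(\mathcal F_t),\mathbf P)$ satisfies the usual conditions, $\mathcal F_0$ is trivial, and
$$\mathcal F=\mathcal F_\zeta=\bigvee_{t<\zeta}\mathcal F_t .$$
Martingales are càdlàg and uniformly integrable. Stopping times take values in $[0,\zeta]$.

A *floor* is an adapted càdlàg process $Z$ on $[0,\zeta]$, of class (D), with $Z_{\zeta-}\le Z_\zeta$. The last condition is only a normalization. Martingales are continuous at $\zeta$, so replacing $Z_\zeta$ by $Z_\zeta\vee Z_{\zeta-}$ does not change which of them dominate $Z$.

Put $Y=Z_\zeta$, and let $\mathcal D^Z$ be the set of martingales $M\ge Z$. A law is *attainable* if it is the law of $M_\zeta$ for some $M\in\mathcal D^Z$. When $Z$ is a supermartingale, we write $\mathcal M^Z=\{M\in\mathcal D^Z:M_0=Z_0\}$, as in [EKM06].

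We use the following conditional atomlessness assumption (see [Del20]).

**(N)** For every $t<\zeta$, some real random variable has an a.s. atomless conditional law given $\mathcal F_t$.

For a random variable $\Theta$, condition **(N$_\Theta$)** is the same with $\mathcal F_t\vee\sigma(\Theta)$ in place of $\mathcal F_t$. The filtration of a Brownian motion $W$ satisfies (N). If $\zeta=T<\infty$, it also satisfies (N$_{W_T}$), as the variable $W_{(t+T)/2}$ shows.

For $\eta\in L^1$, consider the American option that pays the floor before maturity and $\eta$ at maturity. Its price is
$$\mathcal A(\eta)=\sup_\tau\mathbf E\big[Z_\tau\mathbf 1_{\tau<\zeta}+\eta\,\mathbf 1_{\tau=\zeta}\big].$$
By optional sampling, for $\xi\in L^1$,
$$\xi\ge\eta\ \text{ and }\ \mathbf E[\xi|\mathcal F_t]\ge Z_t\text{ for all }t<\zeta\quad\Longrightarrow\quad\mathbf E[\xi]\ge\mathcal A(\eta).\tag{1}$$

### 2.2 Stochastic orders and roundings

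Write $F_\alpha(y)=\alpha((-\infty,y])$ for a finite measure $\alpha$. A law is *integrable* if it has a finite first moment. For integrable laws, $\nu\ge_{st}\mu$ means $F_\nu\le F_\mu$, and $\nu\le_{cv}\mu$ means $\int g\,d\nu\le\int g\,d\mu$ for all concave $g$. The latter holds if and only if the means agree and $\int(y-m)^+d\nu\ge\int(y-m)^+d\mu$ for all $m$.

**Definition 2.1.** *A rounding with $n\ge0$ gaps is a function*
$$f(x)=x+\sum_{i=1}^n(b_i-x)\mathbf 1_{(a_i,b_i)}(x),\qquad-\infty\le a_1<b_1\le a_2<\dots<b_n<\infty .$$

Thus $f$ moves each point of a gap $(a_i,b_i)$ to the top of that gap. It is nondecreasing and satisfies $f(x)\ge x$. The single gap $(-\infty,m)$ gives $x\vee m$, the test function for the concave order. The single gap $(a,b)$ gives $f(x)/b\to\mathbf 1_{x>a}$ as $b\to\infty$, the test function for first order dominance.

### 2.3 Description of the attainable laws

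#### 2.3.1 Floors that vanish at the horizon

For a nonnegative supermartingale floor, let $C(m)=\sup_\tau\mathbf E[(Z_\tau-m)^+]$ be the American call price. This function is convex, equals $Z_0-m$ for $m\le0$, and tends to $0$ at infinity. Hence there is a unique law $\mu^\perp$ on $[0,\infty)$, with mean $Z_0$, such that
$$C(m)=\int(y-m)^+\mu^\perp(dy).$$
In the setting of [EKM06], their formula for American calls shows that $\mu^\perp$ is the terminal law of their optimal martingale $M^\perp$. For $M\in\mathcal D^Z$, Jensen's inequality gives
$$\mathbf E[(M_\zeta-m)^+]\ge C(m).\tag{2}$$

**Theorem 2.1.** *Assume (N), and let $Z$ be a supermartingale floor with $Z_\zeta=0$.*

1. *An integrable law $\nu$ is attainable if and only if it is carried by $[0,\infty)$ and $\int(y-m)^+d\nu\ge C(m)$ for all $m\ge0$.*
2. *The terminal laws of $\mathcal M^Z$ are exactly the laws $\nu\le_{cv}\mu^\perp$ on $[0,\infty)$.*
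3. *Among these, $\mu^\perp$ is the only one attained by a single martingale.*

*Proof.* We use Theorem 2.2 below. Necessity in 1 follows from (2). Conversely, let $f$ be a rounding and put $m=f(0)$. Since $f(y)\ge y\vee m$ on $[0,\infty)$,
$$\int f\,d\nu\ge m+C(m)\ge\mathcal A(m)=\mathcal A(f(Y)).$$
Theorem 2.2 now gives 1, and 2 follows. Part 3 is proved at the end of Section 2.3.2. $\square$

For example, take $\zeta=\infty$ and
$$dZ_t=Z_t(-r\,dt+\sigma\,dW_t),\qquad Z_0,\ r,\ \sigma>0.\tag{3}$$
Put $\gamma=1+2r/\sigma^2$ and $m_0=(\gamma-1)Z_0/\gamma$. By [EKM06],
$$\mu^\perp((m,\infty))=\Big(\frac{m_0}{m}\Big)^\gamma,\qquad C(m)=\frac{m}{\gamma-1}\Big(\frac{m_0}{m}\Big)^\gamma\qquad(m\ge m_0).\tag{4}$$

#### 2.3.2 Main result

**Theorem 2.2.** *Assume (N) and let $Z$ be a floor. An integrable law $\nu$ is attainable if and only if*
$$\int f\,d\nu\ \ge\ \sup_\tau\mathbf E\big[Z_\tau\mathbf 1_{\tau<\zeta}+f(Z_\zeta)\mathbf 1_{\tau=\zeta}\big]\qquad\text{for every rounding }f.\tag{5}$$
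*In particular, the attainable laws form a convex set.*

One may also prescribe the dependence on a benchmark $\Theta$ with values in a Polish space $E$. A *$\Theta$-rounding* is a function $f(\theta,x)=\sum_k\mathbf 1_{E_k}(\theta)f_k(x)$, where $(E_k)$ is a finite Borel partition of $E$ and each $f_k$ is a rounding.

**Theorem 2.3.** *Assume (N$_\Theta$) and let $Z$ be a floor. Let $\pi$ be a law on $E\times\mathbb R$ whose first marginal is the law of $\Theta$ and whose second marginal $\nu$ is integrable. Then $\pi$ is the law of $(\Theta,M_\zeta)$ for some $M\in\mathcal D^Z$ if and only if*
$$\int f\,d\pi\ge\mathcal A(f(\Theta,Y))\qquad\text{for every $\Theta$-rounding }f.\tag{6}$$

Theorem 2.2 is the case where $\Theta$ is constant.

**Remark 2.1.** The proof borrows several ideas.

- The splitting in Lemma 2(1) is that of directional transport [NW22, Lemmas 3.1 and 3.2].
- The reduction to chains of events in Lemma 3 follows the greedy and separation arguments for submodular functions [Edm70, Fra82].
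- Lemma 4 is a conditional form of Ryff's rearrangement theorem [Ryf70].
- Lemma 5 adapts the Baire category method for differential inclusions [Cel80], using farthest points.

*Proof of Theorem 2.3.* Necessity is (1) with $\xi=f(\Theta,M_\zeta)$, since this variable dominates both $M_\zeta$ and $f(\Theta,Y)$.

Now assume (6). Let $\nu_\theta$ be the disintegration of $\pi$, and let $\beta_\theta$ be the law of $Y$ given $\Theta=\theta$. Apply (6) with $\tau=\zeta$, using the single gap $(a,b)$ for $\theta$ in a Borel set $E'$ and no gap elsewhere. Dividing by $b$ and letting $b\to\infty$ gives
$$\pi(E'\times(a,\infty))\ge\mathbf P(\Theta\in E',\,Y>a).$$
Therefore
$$F_{\nu_\theta}\le F_{\beta_\theta}\quad\text{for almost every }\theta.\tag{7}$$

We first allow randomization at maturity. A *lottery* is a probability kernel $\kappa$ from $\Omega$ to $\mathbb R$. Let $\Pi$ be the set of lotteries such that
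$$\kappa([Y,\infty))=1\ \text{ a.s.},\qquad\mathbf E[F_\kappa(y)|\Theta]=F_{\nu_\Theta}(y)\ \text{ for all }y.$$
For $\kappa\in\Pi$, the barycentre $\bar\kappa=\int x\,\kappa(dx)$ is integrable. Put
$$\Pi^Z=\{\kappa\in\Pi:\ \mathbf E[\bar\kappa|\mathcal F_t]\ge Z_t\text{ for all }t<\zeta\}.$$
We must find an element of $\Pi^Z$ of the form $\delta_\xi$. Let $\rho$ be the standard Gaussian law, and identify $\kappa$ with $F_\kappa\in\mathbb H=L^2(\mathbf P\otimes\rho)$.

**Lemma 1.** *The sets $\Pi$ and $\Pi^Z$ are closed, bounded and convex in $\mathbb H$. The map $\kappa\mapsto\bar\kappa$ is continuous from $\Pi$ to $L^1$.*

*Proof.* Boundedness and convexity are clear. Let $F$ be a limit of elements of $\Pi$. Along a subsequence, the convergence holds almost everywhere. Hence $F$ has the version $\lim_k k\int_y^{y+1/k}F(z)\,dz$, which is nondecreasing, right-continuous, and zero for $y<Y$.

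The identity $\mathbf E[F(y)|\Theta]=F_{\nu_\Theta}(y)$ holds for almost every $y$, and so for all $y$ by right-continuity. It forces $F(\infty)=1$ a.s. Thus $\Pi$ is closed.

For $\kappa,\kappa'\in\Pi$,
$$\mathbf E|\bar\kappa-\bar\kappa'|\le\int\mathbf E|F_\kappa(y)-F_{\kappa'}(y)|\,dy.$$
The integrand is at most $2\min(F_\nu,1-F_\nu)(y)$, which is Lebesgue integrable. Dominated convergence gives the continuity, and hence the closedness of $\Pi^Z$. $\square$

**Lemma 2.** *Let $\nu,\beta$ be integrable laws with $F_\nu\le F_\beta$. For a positive measure $\alpha\le\beta$, set*
$$R_\alpha(x)=\sup_{y\le x}\big(F_\nu(y)-F_\alpha(y)\big),$$
*so that $R_0=F_\nu$ and $R_\beta=0$.*

1. *If $\alpha\le\alpha'\le\beta$, then $R_\alpha-R_{\alpha'}$ is the distribution function of a positive measure with the same mass as $\alpha'-\alpha$. Moreover $R_\alpha-R_{\alpha'}\le F_{\alpha'-\alpha}$.*
2. *We have $\int x\,dR_\alpha(x)\ge\inf_f\int f\,d(\nu-\alpha)$, where $f$ ranges over the roundings whose finite gap endpoints are rational.*

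*Proof.* 1. The function $R_\alpha$ is nondecreasing and right-continuous, and it vanishes at $-\infty$. Since $F_\nu-F_\alpha\le F_{\beta-\alpha}$, its limit at $+\infty$ is $1-\alpha(\mathbb R)$.

Put $g=F_{\alpha'-\alpha}$ and $d=R_\alpha-R_{\alpha'}$. As $g$ is nonnegative and nondecreasing, $0\le d\le g$. For $x<x'$, let $s=\sup_{(x,x']}(F_\nu-F_{\alpha'})$. Then
$$R_\alpha(x')\ge\max\big(R_\alpha(x),\,s+g(x)\big)\ge\max\big(R_{\alpha'}(x),\,s\big)+d(x)=R_{\alpha'}(x')+d(x).$$
So $d$ is nondecreasing, which proves 1. In particular $dR_\alpha\le\nu$.

2. Write $a=F_\nu-F_\alpha$, $R=R_\alpha$ and $q=a(\infty)=R(\infty)$. Given $c_1<\dots<c_n$, let $f$ have the gaps $(-\infty,c_1),(c_1,c_2),\dots,(c_{n-1},c_n)$. Then
$$\int f\,d(\nu-\alpha)=c_1q+\sum_{i<n}(c_{i+1}-c_i)(q-a(c_i))+\int_{c_n}^\infty(q-a(y))\,dy.$$
This expression is right-continuous in $(c_1,\dots,c_n)$, so we may ignore rationality.

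Define $a_f$ to be $0$ on $(-\infty,c_1)$, $a(c_i)$ on $[c_i,c_{i+1})$, and $a$ on $[c_n,\infty)$. Since $\int x\,dR=\int(q\mathbf 1_{y\ge0}-R(y))\,dy$, we obtain
$$\int f\,d(\nu-\alpha)-\int x\,dR=\int(R-a_f)(y)\,dy.\tag{8}$$

It remains to make (8) small. Divide $[-\ell,\ell]$ by points $x_0<\dots<x_k$ with spacing $h$. Put $x_{-1}=y_{-1}=-\infty$, where $a$ and $R$ vanish. For $0\le i<k$, we choose $y_i\le x_i$ with $a(y_i)\ge R(x_i)-h$, as follows.

- If $y_{i-1}$ satisfies this inequality, take $y_i=y_{i-1}$.
- Otherwise $R(x_i)>a(y_{i-1})+h\ge R(x_{i-1})$, so a suitable $y_i$ exists in $(x_{i-1},x_i]$.

Both $(y_i)$ and $(a(y_i))$ are nondecreasing. Let the points $c_j$ be the finite $y_i$ together with $\ell$. Then $a_f\ge0$ on $(-\infty,\ell)$, and $a_f\ge R(x_i)-h$ on $[x_i,x_{i+1})$. Hence (8) is at most
$$\int_{-\infty}^{-\ell}R(y)\,dy+h(1+2\ell)+\int_\ell^\infty(q-a(y))\,dy.$$
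Let $h\to0$, then $\ell\to\infty$. $\square$

**Lemma 3.** *The set $\Pi^Z$ is not empty.*

*Proof.* *Step 1.* We claim that for any events $S_1\supset\dots\supset S_k$, a single $\kappa\in\Pi$ satisfies
$$\mathbf E[\bar\kappa\mathbf 1_{S_j}]\ge\inf_f\Big\{\int f\,d\pi-\mathbf E[f(\Theta,Y)\mathbf 1_{S_j^c}]\Big\}\qquad(1\le j\le k),\tag{9}$$
where $f$ ranges over the $\Theta$-roundings.

Put $S_0=\Omega$ and $S_{k+1}=\emptyset$. Choose regular versions $\alpha_j=\mathbf P(\{Y\in\cdot\}\cap S_j^c\,|\,\Theta)$, increasing in $j$ from $0$ to $\beta_\Theta$. By (7), Lemma 2 applies to $(\nu_\Theta,\beta_\Theta)$. Set
$$g_j=F_{\alpha_j-\alpha_{j-1}},\qquad d_j=R_{\alpha_{j-1}}-R_{\alpha_j}.$$
On $S_{j-1}\setminus S_j$, define $\kappa$ by the quantile coupling of $dg_j$ with $dd_j$:
$$F_\kappa(x)=\int_0^1\mathbf 1\big\{(1-v)g_j(Y-)+v\,g_j(Y)\le d_j(x)\big\}\,dv.$$
Since $d_j\le g_j$, this coupling only moves mass upward, so $\kappa([Y,\infty))=1$. Summing over the cells gives
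$$\mathbf E[F_\kappa(x)\mathbf 1_{S_j}|\Theta]=R_{\alpha_j}(x).$$
The case $j=0$ shows that $\kappa\in\Pi$.

Enumerate the rational roundings as $f_1,f_2,\dots$. By Lemma 2(2) and monotone convergence,
$$\mathbf E[\bar\kappa\mathbf 1_{S_j}]\ge\lim_n\mathbf E\Big[\min_{i\le n}\int f_i\,d(\nu_\Theta-\alpha_j)\Big].$$
For each $n$, selecting the first minimizing index defines a $\Theta$-rounding. This proves (9).

*Step 2.* For $t<\zeta$ and $A\in\mathcal F_t$, consider the functional $\kappa\mapsto\mathbf E[(\bar\kappa-Z_t)\mathbf 1_A]$. By Lemma 1 it is affine and continuous, hence weakly continuous, on the weakly compact set $\Pi$. It therefore suffices to make finitely many of these functionals nonnegative at once.

Suppose this is impossible for a finite family $(t_i,A_i)$. Separating the image of $\Pi$ from the nonnegative orthant gives weights $w_i\ge0$ such that
$$\sum_iw_i\,\mathbf E[(\bar\kappa-Z_{t_i})\mathbf 1_{A_i}]<0\qquad\text{for all }\kappa\in\Pi.\tag{10}$$
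Put $B_t=\sum_iw_i\mathbf 1_{A_i}\mathbf 1_{t_i\le t}$, and $\tau_s=\inf\{t:B_t>s\}\wedge\zeta$ for $s\ge0$. The events $\{\tau_s<\zeta\}=\{B_\zeta>s\}$ form a finite chain. By (9) and (6), some $\kappa\in\Pi$ satisfies
$$\mathbf E[\bar\kappa\mathbf 1_{B_\zeta>s}]\ge\mathbf E[Z_{\tau_s}\mathbf 1_{\tau_s<\zeta}]\qquad\text{for all }s\ge0.$$
Integrating in $s$ gives $\mathbf E[\bar\kappa B_\zeta]\ge\sum_iw_i\mathbf E[Z_{t_i}\mathbf 1_{A_i}]$, which contradicts (10). $\square$

So far we have not used (N$_\Theta$). It serves to remove the randomization.

**Lemma 4.** *Let $\mathcal H\subset\mathcal F$ be a $\sigma$-field, and suppose that a real random variable $V$ has an a.s. atomless conditional law given $\mathcal H$. For every lottery $\chi$ carried by $[Y,\infty)$, there is a random variable $\eta\ge Y$ such that*
$$\mathbf P(\eta\le y|\mathcal H)=\mathbf E[F_\chi(y)|\mathcal H]\qquad\text{for all }y.$$

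*Proof.* Let $\Gamma$ be a regular conditional law of $(Y,V)$ given $\mathcal H$, and let $G$ be the distribution function of its first marginal. Set
$$U=G(Y-)+\Gamma(\{Y\}\times(-\infty,V]).$$
Work conditionally on $\mathcal H$. Outside the atoms of $Y$, we have $U=G(Y)$. On an atom $\{Y=y\}$, the law of $V$ is atomless, so $U$ is uniform on $[G(y-),G(y)]$. It follows that $U$ is uniform on $(0,1)$ and that $Y=G^{-1}(U)$, where $G^{-1}$ is the quantile function.

Let $\widetilde G$ be a regular version of $\mathbf E[F_\chi|\mathcal H]$. Then $\widetilde G\le G$, so $\eta=\widetilde G^{-1}(U)$ has the required properties. $\square$

**Lemma 5.** *If $\kappa\in\Pi^Z$ maximizes over $\Pi^Z$ the distance to some $\Phi\in\mathbb H$, then $\kappa$ is a.s. a Dirac mass.*

*Proof.* Let $M_t=\mathbf E[\bar\kappa|\mathcal F_t]$. Where $\kappa$ is not a Dirac mass, we have $\bar\kappa>Y$. On that event,
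$$\lim_{t\uparrow\zeta}(M_t-Z_t)=\bar\kappa-Z_{\zeta-}>0.$$
So randomization only occurs on paths that eventually stay away from the floor.

Suppose it occurs with positive probability. Then there are $s<\zeta$, $\varepsilon>0$, $\ell>0$ and an event $B$ of positive probability on which:

- $M_u-Z_u\ge\varepsilon$ for all $u\in[s,\zeta)$;
- $\kappa([-\ell,\ell])\ge1/2$;
- the conditioned law $\chi=\kappa(\,\cdot\,|[-\ell,\ell])$ is not a Dirac mass.

Put $\chi=\delta_Y$ outside $B$. For $t\in[s,\zeta)$, let $\mathcal H_t=\mathcal F_t\vee\sigma(\Theta,\mathbf 1_B)$. Conditioning on one more event preserves atomlessness. So Lemma 4 applies to $\mathcal H_t$ and $\chi$, and gives a variable $\eta_t$. Since $B\in\mathcal H_t$, we have $|\eta_t|\le\ell$ on $B$.

With $\lambda=\min(1/2,\varepsilon/(2\ell))$, define
$$\kappa_t=\kappa+\lambda\mathbf 1_B(\delta_{\eta_t}-\chi),\qquad\Delta_t=F_{\kappa_t}-F_\kappa.$$
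On $B$ we have $\lambda\chi\le\kappa$, so $\kappa_t$ is a lottery carried by $[Y,\infty)$. Also $\mathbf E[\Delta_t(y)|\mathcal H_t]=0$ for all $y$, so $\kappa_t\in\Pi$.

We check that $\kappa_t\in\Pi^Z$. For $u\le t$, we have $\mathbf E[\bar\kappa_t|\mathcal F_u]=M_u\ge Z_u$. For $t<u<\zeta$, the event $B$ is contained in the $\mathcal F_u$-measurable event $\{M_u-Z_u\ge\varepsilon\}$. As $|\bar\kappa_t-\bar\kappa|\le\varepsilon\mathbf 1_B$, this gives
$$\mathbf E[\bar\kappa_t|\mathcal F_u]\ge M_u-\varepsilon\mathbf 1_{M_u-Z_u\ge\varepsilon}\ge Z_u.$$

Let $P_t$ be the orthogonal projection of $\mathbb H$ onto the $\mathcal F_t\otimes\mathcal B(\mathbb R)$-measurable functions. Then $P_t\Delta_t=0$ and $\|\Delta_t\|\le1$. Moreover $P_t\to I$ strongly as $t\uparrow\zeta$. The maximality of $\kappa$ yields
$$\|\Delta_t\|^2\le2\langle\Delta_t,\Phi-F_\kappa\rangle\le2\|(I-P_t)(\Phi-F_\kappa)\|\longrightarrow0.$$
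On the other hand, $\mathbf 1_{\eta_t\le y}$ takes only the values $0$ and $1$. Hence
$$\|\Delta_t\|^2\ge\lambda^2\,\mathbf E\Big[\mathbf 1_B\int\min(F_\chi,1-F_\chi)^2\,d\rho\Big]>0.$$
This bound does not depend on $t$, a contradiction. $\square$

*Proof of Theorem 2.3 (end).* We use Edelstein's theorem [Ede66]: for a nonempty closed bounded subset of a uniformly convex Banach space, the points of the space that have a farthest point in that subset are dense. By Lemmas 1 and 3, it applies to $\Pi^Z\subset\mathbb H$. By Lemma 5, any such farthest point has the form $\delta_\xi$. The martingale $M_t=\mathbf E[\xi|\mathcal F_t]$ then belongs to $\mathcal D^Z$, and $(\Theta,M_\zeta)$ has law $\pi$. $\square$

*Proof of Theorem 2.1(3).* Let $M,M'\in\mathcal M^Z$ both have terminal law $\mu^\perp$, and put $g(y)=\sqrt{1+y^2}$. Their average belongs to $\mathcal M^Z$, so
$$\mathbf E\big[g\big(\tfrac12(M_\zeta+M'_\zeta)\big)\big]\ge\int g\,d\mu^\perp=\tfrac12\mathbf E[g(M_\zeta)+g(M'_\zeta)].$$
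Strict convexity forces $M=M'$.

Now let $\nu\le_{cv}\mu^\perp$ be a different law on $[0,\infty)$, attained by a terminal value $\xi$. Strassen's theorem [Str65] gives a kernel $k(y,\cdot)$, with barycentre $y$, that carries $\mu^\perp$ to $\nu$. The lottery $\kappa=k(M_\zeta,\cdot)$ belongs to the set $\Pi^Z$ associated with $\nu$. It is not a.s. a Dirac mass, so its distance $d$ from $\delta_\xi$ is positive.

Choose $\Phi$ at distance less than $d/2$ from $\delta_\xi$ and having a farthest point in $\Pi^Z$. That point is not $\delta_\xi$, because $\kappa$ is farther from $\Phi$. By Lemma 5, it gives a second martingale with terminal law $\nu$. $\square$

#### 2.3.3 Sharpness of the criterion

Within the framework of Section 2.1, assumption (N) cannot be weakened.

**Proposition 2.1.** *If (5) implies attainability for every bounded supermartingale floor and every finitely supported law, then (N) holds.*

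*Proof.* Fix $s<\zeta$ and an event $A$. Let $\varphi$ be continuous and nonincreasing on $[0,\zeta]$, equal to $1/2$ on $[0,s]$ and to $0$ at $\zeta$. Take
$$Z_t=2\mathbf P(A^c|\mathcal F_t)+\varphi(t)\mathbf P(A|\mathcal F_t),\qquad\nu=\mathbf P(A^c)\delta_2+\tfrac12\mathbf P(A)(\delta_0+\delta_1).$$
Condition (5) follows from (1) with $\xi=f(2)\mathbf 1_{A^c}+\frac12(f(0)+f(1))\mathbf 1_A$.

A martingale attaining $\nu$ must end at $2\cdot\mathbf 1_{A^c}+\mathbf 1_B$, with $B\subset A$ and $\mathbf P(B)=\mathbf P(A)/2$. The constraint at time $s$ gives $\mathbf P(B|\mathcal F_s)\ge\frac12\mathbf P(A|\mathcal F_s)$. Equality holds because the means agree.

Thus every event can be halved conditionally on $\mathcal F_s$. Repeated halving produces the binary digits of a uniform variable independent of $\mathcal F_s$. $\square$

The two classical orders do not suffice, even for the example of [EKM06] stopped at a finite date.

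**Proposition 2.2.** *Let $Z$ be given by (3) in its Brownian filtration, with $\zeta=T<\infty$.*

1. *If $M\in\mathcal D^Z$ and the laws of $M_T$ and $Z_T$ agree on $[0,a]$ for some $a>0$, then $\mathbf E[M_T\log^+M_T]=\infty$.*
2. *Some law $\nu$ with $\nu\le_{cv}\mu^\perp$ and $\nu\ge_{st}\mathrm{Law}(Z_T)$ is not attainable.*

*Proof.* 1. For $y\le a$, the events $\{M_T\le y\}\subset\{Z_T\le y\}$ have the same probability. Hence $M_T=Z_T$ on $\{Z_T\le a\}$.

Put $A_h=\{Z_{T-h}<a/2\}$ and $B_h=A_h\cap\{Z_T>a\}$. For some $c>0$ and all small $h$,
$$\mathbf E[M_T\mathbf 1_{B_h}]\ge\mathbf E[(M_T-Z_T)\mathbf 1_{A_h}]\ge(1-e^{-rh})\mathbf E[Z_{T-h}\mathbf 1_{A_h}]\ge ch.$$
The Gaussian tail bound gives $\mathbf P(B_h)\le e^{-2c'/h}$, where $c'=(\log2)^2/(4\sigma^2)$. Therefore
$$\mathbf E[M_T\mathbf 1_{B_h}]\le e^{-c'/h}+\frac h{c'}\,\mathbf E\big[M_T\log M_T\,;\,M_T>e^{c'/h}\big].$$
If $M_T\log^+M_T$ were integrable, the right side would be $o(h)$, a contradiction.

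2. Let $q$ be the quantile function of $Z_T$. Let $p\ge q$ be that of $Z_T+r\int_0^TZ_t\,dt$, the terminal value of the Doob–Meyer martingale. Define
$$\psi=q\ \text{ on }(0,\tfrac12],\qquad\psi=p+2\int_0^{1/2}(p-q)\ \text{ on }(\tfrac12,1),$$
and let $\nu$ be the law with quantile function $\psi$.

Since $\psi\ge q$, we have $\nu\ge_{st}\mathrm{Law}(Z_T)$. The function $\psi-p$ has integral zero, and is nonpositive and then nonnegative. So $\nu$ lies below the Doob–Meyer law in the concave order, and hence below $\mu^\perp$ by (2). Finally, $\nu$ has a finite second moment and agrees with the law of $Z_T$ on $[0,q(1/2)]$. By part 1, it is not attainable. $\square$

Nor can the number of gaps in (5) be bounded.

**Proposition 2.3.** *For each $n\ge2$, there are a bounded supermartingale floor in a Brownian filtration and an unattainable law that satisfies (5) for all roundings with fewer than $n$ gaps.*

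*Proof.* Let $\zeta=2$. Let $Y$ be $\mathcal F_1$-measurable, with $\mathbf P(Y=0)=1/2$ and $\mathbf P(Y=i)=1/(2n)$ for $1\le i\le n$. Put $c=(n+1)^2/(2n)$ and
$$Z_t=\mathbf E[Y|\mathcal F_t]+c\min(1,2-t)\,\mathbf P(Y=0|\mathcal F_t).$$
Let $\nu$ be uniform on $\{i+\frac12:1\le i\le n\}$. We have
$$\mathcal A(f(Y))=\mathbf E[f(Y)\mathbf 1_{Y>0}]+\tfrac12\max(c,f(0)).$$
Indeed, (1) gives the upper bound. It is reached by stopping at time $1$ when $Y=0$ and $c>f(0)$, and at time $2$ otherwise.

If $f(0)\ge c$, then (5) holds because $\nu\ge_{st}\mathrm{Law}(Y)$. Otherwise put $g(x)=f(x)-x$. Then (5) reads
$$\sum_{i=1}^ne_i\le\frac{n-1}4,\qquad\text{where }e_i=\tfrac12g(i)-g(i+\tfrac12).$$
Since $g(i+\frac12)\ge(g(i)-\frac12)^+$, we have $e_i\le\frac12\min(g(i),1-g(i))\le\frac14$. In particular, $e_i>0$ only if a gap ends in $(i,i+1)$. So every rounding with fewer than $n$ gaps passes the test. The $n$ gaps $(i-\frac12,i+\frac12)$ give $\sum e_i=n/4$, so $\nu$ is not attainable. $\square$

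## 3 Application to portfolio insurance

Consider a complete market with a Brownian filtration, historical probability $\mathbf P$, and a positive continuous state price density $H$ with $H_0=1$. A *fund* is a process $V$ such that $HV$ is a uniformly integrable martingale. It is *insured* if $V\ge K$, where the guarantee $K$ is such that $Z=HK$ is a floor.

The process $M=HV$ measures the fund in units of the growth-optimal portfolio $S=1/H$. This numéraire requires no change of probability, so all laws below are historical laws.

### 3.1 Joint law of the fund and a benchmark

Let $\zeta=T<\infty$. Suppose that $H_T=h(\Theta)$ and $K_T=k(\Theta)$, with $h>0$, for a benchmark $\Theta$ satisfying (N$_\Theta$). This holds in the Black–Scholes model when $\Theta$ is the terminal stock price and $K_T$ is a function of it.

**Theorem 3.1.** *Under these assumptions, let $\pi$ be a law on $E\times\mathbb R$ whose first marginal is the law of $\Theta$, with $\int h(\theta)|v|\,\pi(d\theta,dv)<\infty$. It is the law of $(\Theta,V_T)$ for an insured fund if and only if both conditions below hold.*

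1. *We have $v\ge k(\theta)$ for $\pi$-almost every $(\theta,v)$.*
2. *For every Borel $g\ge k$ with $H_Tg(\Theta)\in L^1$,*
$$\int h(\theta)(v-g(\theta))^+\,d\pi\ \ge\ \sup_\tau\mathbf E[H_\tau(K_\tau-G_\tau)^+],$$
*where $G_t=H_t^{-1}\mathbf E[H_Tg(\Theta)|\mathcal F_t]$ is the price of the claim $g(\Theta)$.*

*In particular, the laws of $V_T$ over insured funds with a given initial capital form a convex set.*

Condition 2 compares two options. The European option to exchange the claim for the fund must be worth at least the American option to exchange it for the guarantee.

*Proof.* Necessity follows from $V\ge K$ and Jensen's inequality for the martingale $H(V-G)$.

Conversely, let $\pi'$ be the image of $\pi$ under $(\theta,v)\mapsto(\theta,h(\theta)v)$. Given a $\Theta$-rounding $f$, define $g\ge k$ by $h(\theta)g(\theta)=f(\theta,h(\theta)k(\theta))$. For $v\ge k(\theta)$, we have $f(\theta,h(\theta)v)\ge h(\theta)(v\vee g(\theta))$. Hence
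$$\int f\,d\pi'\ge G_0+\int h\,(v-g)^+d\pi\ge\sup_\tau\mathbf E[H_\tau(K_\tau\vee G_\tau)]\ge\mathcal A(f(\Theta,Z_T)).$$
Theorem 2.3 provides the fund. Convexity follows because the conditions, and the initial capital $\int h(\theta)v\,d\pi$, are linear in $\pi$. $\square$

### 3.2 Non-concave objectives

Suppose now that the guarantee is perpetual and that $Z=K/S$ is a supermartingale of class (D) tending to zero. Then $M_\infty=\lim V_t/S_t$ is the long-run relative performance of the fund, and Theorem 2.1 applies.

The next proposition prices a target distribution and solves two non-concave problems in terms of American call prices alone. Without a floor, parts 2 and 3 reduce to familiar cases of quantile hedging [FL99] and concavification [Rei13].

**Proposition 3.1.** *Make the assumptions of Theorem 2.1.*

1. *For every integrable law $\nu$ on $[0,\infty)$,*
$$\min\{M_0:M\in\mathcal D^Z,\ \mathrm{Law}(M_\zeta)\ge_{st}\nu\}=\sup_{m\ge0}\Big\{C(m)+\int(y\wedge m)\,d\nu\Big\}.$$
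2. *For $x\ge Z_0$ and $b>0$,*
$$\max\{\mathbf P(M_\zeta\ge b):M\in\mathcal D^Z,\ M_0=x\}=\min\Big(1,\frac{x-C(b)}b\Big).$$
3. *Let $u:[0,\infty)\to\mathbb R$ be continuous and nondecreasing, with $u(y)/y\to0$ at infinity. Let $\hat u$ be its least concave majorant. Then*
$$\max_{M\in\mathcal M^Z}\mathbf E[u(M_\zeta)]=\int\hat u\,d\mu^\perp.$$

*Proof.* 1. The lower bound follows from (2) and the identity $M_0=\mathbf E[(M_\zeta-m)^+]+\mathbf E[M_\zeta\wedge m]$.

For attainment, let $p$ and $q$ be nonincreasing functions on $(0,1)$ with laws $\mu^\perp$ and $\nu$. The function $d(t)=\max_{0\le v\le t}\int_0^v(p-q)$ is nondecreasing and absolutely continuous. Put $\psi=q+d'$. Then $\psi\ge q$ and $\int_0^t\psi\ge\int_0^tp$ for all $t$. Hence
$$\int_0^1(\psi-m)^+\ge\max_t\int_0^t(p-m)=C(m).$$
By Theorem 2.1, the law of $\psi$ is attainable. Its mean is $\sup_{0<v<1}\big(\int_0^vp+\int_v^1q\big)$. For $m=q(v)$, we have
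$$\int(y\wedge m)\,d\nu=mv+\int_v^1q,\qquad C(m)\ge\int_0^vp-mv.$$
So this mean does not exceed the stated supremum.

2. Apply part 1 to $\nu=w\delta_b+(1-w)\delta_0$, with $0\le w\le1$. Since $C$ is convex and nonincreasing, the minimal capital is $\max(Z_0,\,C(b)+wb)$. Any surplus can be added to $M$ as a constant. The formula follows.

3. For $M\in\mathcal M^Z$, we have $\mathbf E[u(M_\zeta)]\le\mathbf E[\hat u(M_\zeta)]\le\int\hat u\,d\mu^\perp$.

The set $\{\hat u>u\}$ is a union of disjoint open intervals, on each of which $\hat u$ is affine. None is unbounded: the slope there would be zero, contradicting the monotonicity of $u$. Move the mass of $\mu^\perp$ in each interval to its two endpoints, preserving the mean. The resulting law $\nu\le_{cv}\mu^\perp$ is attainable by Theorem 2.1, and $\int u\,d\nu=\int\hat u\,d\mu^\perp$. $\square$

As an illustration, take the Black–Scholes model with interest rate $r>0$, market price of risk $\sqrt{2r}$, and $K\equiv V_0=1$. Then (4) holds with $\gamma=2$ and $m_0=1/2$. The fund of [EKM06] matches or beats the growth-optimal portfolio in the long run with probability $1/4$. The best probability under the same guarantee is $1-C(1)=3/4$.

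## 4 Conclusion

Within the framework of Section 2.1 and under (N), an American guarantee restricts the terminal law of a martingale exactly through the linear inequalities (5). For a supermartingale floor that tends to zero, these reduce to nonnegativity and a comparison of call prices. The optimal law of El Karoui and Meziou then determines every attainable law. For general floors, roundings with arbitrarily many gaps are needed.

The existence proof gives no formula for the trading strategy. It also uses the one-sided form of the constraint, and we have not treated funds that have a cap as well as a floor.
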